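\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\GG{\mathbb G}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\cU{\mathcal U}
\newcommand\cW{\mathcal W}
\newcommand\fy{\mathsf y}
\newcommand\fn{\mathsf n}
\newcommand\bone{\mathbf 1}
\newcommand\pa{\partial}
\newcommand\e{\epsilon}

\begin{document}

\title{Equilibrium option prices under random order flow in Almgren-Chriss model with temporary price impact}
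\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the competitive equilibrium prices of European options traded dynamically by a representative market maker, who has exponential utility and hedges in a Bachelier market with linear temporary price impact. The options have Lipschitz payoffs and a common maturity. The cumulative order flow is any bounded process of finite variation, independent of the underlying, whose remaining volume has bounded conditional exponential moments. We prove that there is exactly one equilibrium in which the hedging rate and the deviation from frictionless prices are bounded. No smallness or Markov assumption is needed. The proof rests on an exact change of variables, which removes the degenerate forward component from a fully coupled quadratic forward-backward system. For a constant inventory, it reduces the hedging problem of Ekren and Nadtochiy to a one-dimensional uniformly parabolic equation. We then expand the equilibrium price for small impact and small liquidation penalty, and find that the lasting price impact in the options' market is governed by the expected future inventory. Finally, we show that independence cannot be dropped: a single trade that reacts to the underlying can produce two equilibria.
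\end{abstract}

\section{Introduction}

This paper studies how the prices of options respond to order flow when hedging is costly. Clients send a random stream of orders in several European options. A representative market maker with exponential utility absorbs these orders and hedges in the Almgren-Chriss model \cite{AC}, i.e., in a Bachelier market with a linear temporary impact $\eta$. The prices of the options are in equilibrium if, taking them as given, she chooses to hold exactly the inventory $Q_t$ that the clients leave to her (Definition \ref{def:eq}).

Our starting point is the work of Ekren and Nadtochiy \cite{EN}, who treat a \emph{static} position $Q$ (see also \cite{GuP}). They represent the optimal hedge in feedback form through a degenerate Hamilton-Jacobi-Bellman (HJB) equation in two space variables. For Lipschitz payoffs with a Lipschitz derivative, they also expand the marginal utility indifference price for small $\eta$, and they read its slope in $Q$ as the price impact in the options' market. In support of this reading they refer to a companion paper on a game among market makers, which is listed in \cite{EN} as forthcoming and which we have not seen. When the inventory really moves, a price-taking market maker anticipates her future trades and the prices at which they will take place. These prices depend on her future hedge, so that prices and hedge have to be found together.

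The notion of equilibrium that we use comes from demand-based option pricing \cite{GPP}. In the absence of a costly hedging market, the prices are obtained by backward induction if there are finitely many trades \cite{GPP,German}. For general demands they solve a system of quadratic Backward Stochastic Differential Equations (BSDEs), which is shown in \cite{KP} to be well posed under a smallness condition. A costly hedging market is added in \cite{BEM}. There, the dealers quote the underlying asset itself and have linear-quadratic objectives, which leads to a linear system. With exponential utility and options, the system (see Lemma \ref{le:foc}) is multidimensional, quadratic and fully coupled, and its forward component, the hedging position, carries no noise. The same features arise in the equilibrium with transaction costs of \cite{HMP}, which is constructed for sufficiently similar risk aversions. The global theory of \cite{XZ} concerns Markovian systems with an uncoupled, nondegenerate forward process. The recent works \cite{ACL,IS} on options and price impact deal with optimal quoting and with replication, and not with market clearing. We are not aware of a previous well-posedness result for the equilibrium considered here.

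The main contribution of this paper is Theorem \ref{thm:main}. It gives existence, uniqueness and a feedback representation of the equilibrium, for all values of the risk aversion, the impact and the horizon, and for order flows of any size. The options must have Lipschitz payoffs and a common maturity. The flow must be independent of the underlying, bounded, and of finite variation with exponential moments (Assumption \ref{ass:Q}). It may be non-Markovian and may have unpredictable jumps, so the market is typically incomplete. Uniqueness holds among the equilibria with a bounded hedging rate and a bounded deviation from the frictionless prices, with no restriction on the size of these bounds.

The proof has two ingredients. First, the price $S$ of the underlying and the hedging position $\pi$ affect the option prices only through $Z=S-b(t)\pi$, for an explicit function $b$. Under a measure that makes $Z$ a Brownian motion, $\pi$ disappears and a purely backward equation is left. Second, the solutions of this equation obey an explicit a priori bound. Indeed, the market maker's surplus is at most linear in the mispricing of the options, while a deviating strategy would earn a surplus that is quadratic in it. A shifted price of the same kind appears in the high risk aversion limits of \cite{DM,DD}, and the accompanying Riccati substitution is classical in risk-sensitive control \cite{Jac}. The point here is that, with the right time-dependent shift, the reduction is exact and survives in equilibrium. For a constant inventory, it turns the HJB equation of \cite{EN} into a one-dimensional uniformly parabolic equation (Theorem \ref{thm:static}). For quadratic payoffs and forced liquidation, the static problem was solved explicitly in \cite{Dol}.

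Our second contribution is the small impact expansion of the equilibrium price (Theorem \ref{thm:exp}), for a liquidation penalty of order $o(\sqrt\eta)$. It has the form found in \cite{EN}, except that the Gamma term involves the expected future inventory in place of the current one. Thus, the impact coefficient of \cite{EN} is the equilibrium one if the inventory is a martingale, but not in general. The expansion covers calls and puts. Our last result (Theorem \ref{thm:two}) shows that uniqueness can fail if the flow depends on the underlying, even for a single trade in a forward contract. This does not happen without a hedging market \cite{German}, nor with linear-quadratic objectives \cite{BEM}.

Section \ref{se:eq} constructs the equilibrium. Section \ref{se:exp} is devoted to the expansion, and Section \ref{se:two} to the example of non-uniqueness. Two technical proofs are given in the appendices.

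\section{Equilibrium price and the hedging strategy}\label{se:eq}

We work on a complete probability space with a Brownian motion $W$ and a filtration $\GG=(\cG_t)_{t\in[0,T]}$, which satisfies the usual conditions and is independent of $W$. The filtration $\GG$ carries the information about the order flow. We write $\FF$ for the augmented filtration generated by $W$ and $\GG$, and $\EE_t:=\EE[\,\cdot\,|\cF_t]$. The constants $\sigma,\gamma,\eta>0$ and $l\geq0$ are the volatility, the risk aversion, the temporary impact and the liquidation penalty. The unaffected price and the position in the underlying are
$$
S_t=S_0+\sigma W_t,\qquad \pi_t=\pi_0+\int_0^t\nu_r\,dr,\qquad S_0,\pi_0\in\RR .
$$
There are $d$ options, with the vector of payoffs $H(S_T)$. The market maker has to hold the inventory $Q_t\in\RR^d$. The following two assumptions are in force in Sections \ref{se:eq} and \ref{se:exp}.

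\begin{ass}\label{ass:H}
$H:\RR\to\RR^d$ is Lipschitz, with a constant $L>0$.
\end{ass}

\begin{ass}\label{ass:Q}
$Q$ is bounded, c\`adl\`ag, $\GG$-adapted and of finite variation. With $A_t:=t+\int_{(0,t]}|dQ_r|$, we have $\sup_{t}\|\EE[e^{k(A_T-A_t)}|\cG_t]\|_\infty<\infty$ for every $k>0$.
\end{ass}

Examples are the $\GG$-adapted flows with a bounded initial value and a bounded total volume, and the finite-state Markov chains. We measure the size of the flow by
$$
V:=\sup_t\Big\|\,|Q_t|+\EE\Big[\int_{(t,T]}|dQ_r|\,\Big|\,\cG_t\Big]\Big\|_\infty<\infty .
$$
The frictionless price $P(t,s):=\EE\,H(s+\sigma W_{T-t})$ satisfies $|\pa_sP|\leq L$ and $|\pa_{ss}P|\leq C(T-t)^{-1/2}$.

A \emph{strategy} is a pair $(q,\nu)$, where the option position $q$ is bounded and predictable, and $\nu$ is progressively measurable with $\EE\int_0^T\nu_t^2dt<\infty$. Given the option prices $p$, its gain over $[t,T]$ is
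$$
\cW_t(q,\nu):=\int_t^Tq_r\cdot dp_r+\int_t^T\pi_r\,dS_r-\eta\int_t^T\nu_r^2\,dr-\frac l2\pi_T^2 .
$$
We denote the conditional certainty equivalent by $\cC_t(X):=-\gamma^{-1}\log\EE_te^{-\gamma X}$.

\begin{definition}\label{def:eq}
A \emph{candidate} is a pair $(p,\nu)$, where $p$ is c\`adl\`ag and adapted, $p_T=H(S_T)$, $\nu$ is progressively measurable, and both $p-P(\cdot,S)$ and $\nu$ are bounded. It is an \emph{equilibrium} if $p$ is a semimartingale and $(Q_-,\nu)$ maximizes $\EE[-\exp(-\gamma\cW_0(q,\nu'))]$ over all strategies $(q,\nu')$.
\end{definition}

We identify the rates $\nu$ that agree $dt\otimes d\PP$-a.e. All definitions and results apply equally to a market that starts at a later time.

\begin{remark}
Consider several price-taking market makers with the parameters $(\gamma,\eta,l)/\omega_j$ and the initial positions $\omega_j\pi_0$, where $\omega_j>0$ and $\sum_j\omega_j=1$. Each of them pays for her own impact. By scaling, $\omega_j(Q_-,\nu)$ is optimal for the $j$th one. Hence, an equilibrium also clears this market.
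\end{remark}

\subsection{First order conditions}

For a candidate, we define $\int_t^TQ_-\cdot dp$ as $Q_T\cdot p_T-Q_t\cdot p_t-\int_{(t,T]}p\cdot dQ$. This is the usual integral when $p$ is a semimartingale. If $X$ is a continuous semimartingale with $d\langle X\rangle_r=\sigma^2dr$ and $X_T=S_T$, It\^o's formula gives
\begin{equation}\label{eq:ibp}
\int_t^TQ_{r-}\cdot dp_r=\int_t^TQ_r\cdot\pa_sP(r,X_r)\,dX_r-Q_t\cdot(p_t-P(t,X_t))-\int_{(t,T]}(p_r-P(r,X_r))\cdot dQ_r .
\end{equation}
We write $\cW_t:=\cW_t(Q_-,\nu)$. Taking $X=S$, we see that $\cW_0$ has all exponential moments. Hence, the probability measure $\QQ$ defined by $d\QQ/d\PP:=e^{-\gamma\cW_0}/\EE e^{-\gamma\cW_0}$ has a density with finite moments of all orders. Condition (ii) below is familiar from the duality theory of \cite{GR,Dol}.

\begin{lemma}\label{le:foc}
A candidate $(p,\nu)$ is an equilibrium if and only if
\begin{itemize}
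\item[(i)] $p$ is a $\QQ$-martingale, and
\item[(ii)] $S_t+2\eta\nu_t=\EE^\QQ_t[S_T-l\pi_T]$, $dt\otimes d\PP$-a.e.
\end{itemize}
In this case, take the c\`adl\`ag version of $\nu$ given by (ii). Let $\cW'_t$ be the gain of any strategy $(q,\nu')$ on $[t,T]$ that starts from the position $\pi_t+x$, with $x\in\RR$. Then
\begin{equation}\label{eq:dev}
\cC_t(\cW'_t)\leq\cC_t(\cW_t)+2\eta\nu_t\,x .
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts yields
\begin{align*}
\cW'_t-\cW_t={}&\int_t^T(q-Q_-)\cdot dp+x(S_T-l\pi_T-S_t)+\int_t^T(\nu'_r-\nu_r)(S_T-l\pi_T-S_r-2\eta\nu_r)\,dr\\
&-\eta\int_t^T(\nu'_r-\nu_r)^2dr-\frac l2(\pi'_T-\pi_T)^2 .
\end{align*}
Let $(p,\nu)$ be an equilibrium, and take $t=x=0$. Perturb one component of $Q_-$ by $\e\bone_B\bone_{(r,T]}$, with $B\in\cF_r$, or perturb $\nu$ by $\e$ times a bounded process. The exponential moments allow us to differentiate the objective at $\e=0$, which gives (i) and (ii).

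Conversely, assume (i) and (ii). Then $p$ is a square integrable $\QQ$-martingale, hence a semimartingale. The first line on the right hand side above is $\QQ$-integrable, with conditional $\QQ$-mean $2\eta\nu_tx$, and the second line is nonpositive. Since
$\EE_te^{-\gamma\cW'_t}=\EE_t[e^{-\gamma\cW_t}]\,\EE^\QQ_t[e^{-\gamma(\cW'_t-\cW_t)}]$,
Jensen's inequality gives \eqref{eq:dev}. The case $t=x=0$ is the optimality of $(Q_-,\nu)$.
\end{proof}

\subsection{Elimination of the hedging position}

We introduce the constants
$$
g:=\gamma\sigma^2,\qquad\kappa:=\sqrt{\frac g{2\eta}},\qquad c:=\sqrt{2\eta\gamma\sigma^2}=2\eta\kappa=\frac g\kappa,\qquad\bar c:=\max(c,l),
$$
the function $D(t):=\cosh(\kappa(T-t))+(l/c)\sinh(\kappa(T-t))$, and
$$
a:=-2\eta\frac{D'}D,\qquad b(t):=\frac g{D(t)}\int_t^TD(r)\,dr,\qquad\mu:=g-\frac{b^2}{2\eta},\qquad\rho(t):=\exp\int_t^T\frac{a-b}{2\eta}\,dr .
$$
Then
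\begin{equation}\label{eq:ode}
a'=\frac{a^2}{2\eta}-g,\quad a(T)=l,\qquad b'=\frac{ab}{2\eta}-g,\quad b(T)=0 .
\end{equation}
The explicit formulas show that $b/c$ lies between $\tanh(\kappa(T-t)/2)$ and $\tanh(\kappa(T-t))$, and that
\begin{equation}\label{eq:coef}
0\leq a\leq\bar c,\qquad 0\leq b(t)\leq\min(c,g(T-t)),\qquad 0<\mu\leq g,\qquad\int_0^T\mu\,dt\leq2c .
\end{equation}

With any bounded rate $\nu$ we associate the new variables
$$
Z_t:=S_t-b(t)\pi_t,\qquad n_t:=-2\eta\nu_t-a(t)\pi_t .
$$
Note that $Z_T=S_T$. We have $d(\pi/D)=-n/(2\eta D)\,dt$, and $D(r)/D(u)\leq2e^{-\kappa(r-u)}$ for $u\leq r$. Therefore,
\begin{equation}\label{eq:pibound}
|\pi_r|\leq|\pi_t|+\frac2c\sup_{[t,T]}|n|,\qquad r\in[t,T].
\end{equation}
The equations \eqref{eq:ode} give three identities:
\begin{align}
dZ&=dS+\Big(g\pi+\frac{bn}{2\eta}\Big)dt,\label{eq:dZ}\\
-\eta\nu^2dt-d\Big(\frac{a\pi^2}2\Big)&=\Big(\frac{g\pi^2}2-\frac{n^2}{4\eta}\Big)dt,\label{eq:cost}\\
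d\big((a-b)\pi\big)&=-\frac{(a-b)n}{2\eta}\,dt .\label{eq:ab}
\end{align}
Let $f\in C^{1,2}([0,T)\times\RR)\cap C([0,T]\times\RR)$ be such that $\pa_zf$ and $\pa_tf+\frac{\sigma^2}2\pa_{zz}f$ are bounded, and set $\varphi:=\pi+\pa_zf(\cdot,Z)$. By It\^o's formula, \eqref{eq:dZ} and \eqref{eq:cost},
\begin{align}
f(T,S_T)+\int_t^T\pi\,dS-\eta\int_t^T\nu^2dr-\frac l2\pi_T^2
={}&f(t,Z_t)-\frac{a(t)\pi_t^2}2+\int_t^T\Big(\varphi\,dS+\frac g2\varphi^2dr\Big)\notag\\
&+\int_t^T\Big(\pa_tf+\frac{\sigma^2}2\pa_{zz}f-\frac\mu2(\pa_zf)^2-\frac{(n-b\,\pa_zf)^2}{4\eta}\Big)dr,\label{eq:ito}
\end{align}
where the derivatives are evaluated at $(r,Z_r)$. Since $\varphi$ is bounded, the first integral on the right hand side has zero certainty equivalent.

Let $\beta:=g\pi+bn/(2\eta)$, and define $\hat\PP$ by $d\hat\PP/d\PP:=\cE(-\sigma^{-1}\int\beta\,dW)_T$. By \eqref{eq:dZ}, $(Z-Z_0)/\sigma$ is a Brownian motion under $\hat\PP$. For a bounded adapted c\`adl\`ag process $u=(u^1,u^2)$ with values in $\RR^d\times\RR$, we set
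\begin{align*}
\xi_t&:=\Big(H(Z_T)-P(t,Z_t),\ -\int_t^T\frac{\rho(r)}{\rho(t)}\,dZ_r\Big),\\
\Psi_t&:=\int_t^T\Big(\frac{b\,u^2_r}{2\eta\sigma^2}-\gamma Q_r\cdot\pa_sP(r,Z_r)\Big)dZ_r+\int_t^T\frac{\mu\,(u^2_r)^2}{4\eta\sigma^2}\,dr+\gamma\int_{(t,T]}u^1_r\cdot dQ_r,\\
\Phi_t(u;Z,Q)&:=\hat\EE_t[\xi_te^{\Psi_t}]\,\big/\,\hat\EE_t[e^{\Psi_t}] .
\end{align*}
These expressions involve the Brownian motion $Z$, but not the position $\pi$.

\begin{proposition}\label{prop:dec}
A candidate $(p,\nu)$ is an equilibrium if and only if $\nu$ has a c\`adl\`ag version for which $u:=(p-P(\cdot,Z),n)$ satisfies
\begin{equation}\label{eq:back}
u_t=\Phi_t(u;Z,Q),\qquad t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
Up to $\cF_t$-measurable terms, we have $\sigma^2\log(d\PP/d\hat\PP)=\int_t^T(\beta\,dZ-\frac12\beta^2dr)$ and, by \eqref{eq:cost},
$$
-g\cW_0=-g\int_t^TQ_-\cdot dp+\int_t^T\Big(-g\pi\,(dZ-\beta\,dr)-\frac{g^2\pi^2}2dr+\frac{gn^2}{4\eta}dr\Big).
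$$
The sum of the two expressions is
$$
-g\int_t^TQ_-\cdot dp+\int_t^T(\beta-g\pi)\,dZ+\int_t^T\Big(\frac{gn^2}{4\eta}-\frac{(\beta-g\pi)^2}2\Big)dr .
$$
We insert $\beta-g\pi=bn/(2\eta)$ and use \eqref{eq:ibp} with $X=Z$. This shows that $d\QQ/d\hat\PP$ equals $e^{\Psi_t}$ times a positive $\cF_t$-measurable factor. Hence, $\Phi_t(u;Z,Q)=\EE^\QQ_t\xi_t$, and the first $d$ components of \eqref{eq:back} are condition (i) of Lemma \ref{le:foc}.

Condition (ii) states that $N:=S+2\eta\nu=Z-(a-b)\pi-n$ is a $\QQ$-martingale and $n_T=0$. If either $N$ or $n$ is a semimartingale, \eqref{eq:ab} gives $\rho\,dN=\rho\,dZ-d(\rho n)$. The running maxima of $|N|$ and $|\int\rho\,dZ-\rho n|$ are in $L^2(\QQ)$. Thus, (ii) holds if and only if $\int\rho\,dZ-\rho n$ is a $\QQ$-martingale and $n_T=0$. This is the last component of \eqref{eq:back}.
\end{proof}

\subsection{Stability of the backward equation}

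The independence of the order flow is used as follows. The process $W$ remains a Brownian motion in the filtration $\cF^*_t:=\cF_t\vee\cG_T$, and the density process of $\hat\PP$ remains a martingale in it. By Girsanov's theorem and Bayes' rule:
\begin{itemize}
\item[(I1)] under $\hat\PP$, the increments of $Z$ after time $t$ are independent of $\cF^*_t$;
\item[(I2)] $\hat\EE_tX=\EE_tX$ for every $\cF_t^*$-measurable $X\geq0$. In particular, $\hat\EE_tX=\EE[X|\cG_t]$ if $X$ is $\cG_T$-measurable.
\end{itemize}
These properties also hold if $(Z,\hat\PP)$ is replaced by $(Z^{t,z},\PP)$, where $Z^{t,z}_r:=z+\sigma(W_r-W_t)$. We use the notation $\Phi_t$, and the next lemma, in both cases.

For $\lambda>0$, let $w$ be the c\`adl\`ag version of $w_t:=\EE[e^{\lambda(A_T-A_t)}|\cG_t]^{1/2}$. It is bounded, and $w\geq1$. Since $A$ is adapted, increasing and right-continuous, optional projection gives
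\begin{equation}\label{eq:weight}
\EE\Big[\int_{(t,T]}w_r^2\,dA_r\,\Big|\,\cG_t\Big]=\EE\Big[\int_{(t,T]}e^{\lambda(A_T-A_r)}dA_r\,\Big|\,\cG_t\Big]\leq\frac{w_t^2}\lambda .
\end{equation}
Large jumps cause no difficulty here, because $e^{-\lambda A_r}(A_r-A_{r-})\leq\int_{A_{r-}}^{A_r}e^{-\lambda x}dx$.

\begin{lemma}\label{le:stab}
For every $R>0$ there is a constant $C_R$, independent of $t$ and $\lambda$, with the following property. Let $u,u'$ be adapted c\`adl\`ag processes on $[t,T]$, bounded by $R$, with $|u-u'|\leq\delta w$ for a constant $\delta$. Let $h\in\RR$ and $\theta,\theta'\in[0,1]$. Then $|\Phi_t(u;Z,\theta Q)|\leq C_R$ and
$$
|\Phi_t(u;Z,\theta Q)-\Phi_t(u';Z+h,\theta'Q)|\leq C_R\Big(|h|+|\theta-\theta'|+\frac{\delta w_t}{\sqrt\lambda}\Big).
$$
The same bounds hold separately for the numerator and the denominator of $\Phi_t$, and the denominator is at least $1/C_R$.
\end{lemma}

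\begin{proof}
Write $\|X\|_k:=(\hat\EE_t|X|^k)^{1/k}$, and use primes for the second set of data. The stochastic integrals in $\xi_t$ and $\Psi_t$ have bounded integrands, and the $dQ$-integral is at most $R(A_T-A_t)$ in absolute value. By (I2) and Assumptions \ref{ass:H} and \ref{ass:Q}, the norms $\|\xi_t\|_k$, $\|e^{|\Psi_t|}\|_k$ and $\|A_T-A_t\|_k$ are bounded by constants, for each $k$. This gives the bound on $\Phi_t$ and, by Jensen's inequality, the lower bound on the denominator.

Next, $|\xi_t-\xi_t'|\leq2L|h|$, and It\^o's isometry yields
$$
\sigma^2\,\hat\EE_t\int_t^T|\pa_sP(r,Z_r+h)-\pa_sP(r,Z_r)|^2dr\leq\hat\EE_t|H(Z_T+h)-H(Z_T)|^2\leq L^2h^2 .
$$
Put $I:=(\int_{(t,T]}|u-u'|^2dA)^{1/2}$. Then $\int_{(t,T]}|u-u'|\,dA\leq(A_T-A_t)^{1/2}I$. Together with It\^o's isometry and H\"older's inequality, these bounds give
$$
\|\Psi_t-\Psi_t'\|_{3/2}\leq C\big(|h|+|\theta-\theta'|+\|I\|_2\big).
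$$
By (I2) and \eqref{eq:weight}, $\|I\|_2\leq\delta w_t/\sqrt\lambda$. It remains to use $|e^x-e^{x'}|\leq|x-x'|(e^x+e^{x'})$ and H\"older's inequality once more.
\end{proof}

Let $\cU$ be the set of bounded random fields $U=(\fy,\fn):[0,T]\times\RR\times\Omega\to\RR^d\times\RR$ that are $\GG$-adapted and c\`adl\`ag in $t$, and Lipschitz in $z$ uniformly over $(t,\omega)$. The following lemma is proved in Appendix A.

\begin{lemma}\label{le:field}
For $U\in\cU$ and $\theta\in[0,1]$, the field
$\cT_\theta U(t,z):=\Phi_t(U(\cdot,Z^{t,z});Z^{t,z},\theta Q)$
has a version in $\cU$. Moreover, for the pair $(Z,\hat\PP)$ associated with any bounded rate $\nu$, we have $\Phi_t(U(\cdot,Z);Z,\theta Q)=\cT_\theta U(t,Z_t)$.
\end{lemma}

A fixed point of $\cT_1$ plays the role of a decoupling field, in the spirit of \cite{MPY}.

\begin{proposition}\label{prop:ver}
Let $U=(\fy,\fn)\in\cU$ satisfy $\cT_1U=U$. Then, for any initial time, price and position, there is exactly one equilibrium. It is given by
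\begin{equation}\label{eq:feedback}
p_t=P(t,Z_t)+\fy(t,Z_t),\qquad2\eta\nu_t=-a(t)\pi_t-\fn(t,Z_t),\qquad Z_t=S_t-b(t)\pi_t .
\end{equation}
\end{proposition}

\begin{proof}
The last two relations form a Lipschitz ordinary differential equation for $\pi$. Its unique solution is adapted and, by \eqref{eq:pibound}, bounded. Since $U(T,\cdot)=0$, \eqref{eq:feedback} defines a candidate. By Lemma \ref{le:field}, $U(\cdot,Z)$ solves \eqref{eq:back}, so this candidate is an equilibrium.

Now take any equilibrium, with its own $Z$, $\hat\PP$ and $u$. By Proposition \ref{prop:dec} and Lemma \ref{le:field}, both $u$ and $u':=U(\cdot,Z)$ solve \eqref{eq:back}. Let $R$ bound both processes, let $\lambda:=4C_R^2$, and let $\delta:=\|\sup_t|u_t-u'_t|/w_t\|_\infty$. Lemma \ref{le:stab} gives $\delta\leq\delta/2$. Hence $u=u'$, and \eqref{eq:feedback} holds.
\end{proof}

\subsection{A priori bound, existence and uniqueness}

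The operator $\cT_1$ is only locally Lipschitz, so we need a bound on its fixed points. We obtain it by comparing the equilibrium strategy with buying a fixed portfolio of options and hedging it.

\begin{lemma}\label{le:test}
In an equilibrium, for all $t\in[0,T]$, $q\in\RR^d$ and $x\in\RR$,
$$
q\cdot\big(P(t,Z_t-b(t)x)-p_t\big)-\frac{a(t)}2(\pi_t+x)^2-cL^2|q|^2\leq\cC_t(\cW_t)+2\eta\nu_tx .
$$
\end{lemma}

\begin{proof}
Let $f:=q\cdot P$. Consider the strategy that holds $q$ options, starts from $\pi'_t=\pi_t+x$, and trades at the rate given by $2\eta\nu'=-a\pi'-b\,\pa_zf(\cdot,S-b\pi')$. This equation is Lipschitz in $\pi'$, because $b^2\pa_{zz}f$ is bounded by \eqref{eq:coef}, and its solution is bounded. For this strategy, the last integral in \eqref{eq:ito} equals $-\frac12\int_t^T\mu(\pa_zf)^2dr\geq-cL^2|q|^2$. Hence, the left hand side of the claimed inequality is at most $\cC_t(\cW_t')$, and we apply \eqref{eq:dev}.
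\end{proof}

\begin{proposition}\label{prop:apriori}
If $\theta\in[0,1]$ and $U=(\fy,\fn)\in\cU$ satisfies $\cT_\theta U=U$, then
\begin{equation}\label{eq:apriori}
|\fy|\leq10\,\bar c\,L^2V,\qquad|\fn|\leq7\,\bar c\,LV .
\end{equation}
\end{proposition}

\begin{proof}
Set $R:=\|\fy\|_\infty+2L\|\fn\|_\infty$ and fix $(t,z)$. Consider the equilibrium of Proposition \ref{prop:ver} for the flow $\theta Q$, started at time $t$ from $S_t=z$ and $\pi_t=0$. By \eqref{eq:coef} and \eqref{eq:pibound}, $|S_r-Z_r|\leq2\|\fn\|_\infty$. Hence, $|p_r-P(r,S_r)|\leq R$ on $[t,T]$. Jensen's inequality and \eqref{eq:ibp}, with $X=S$, give
$$
\cC_t(\cW_t)\leq\EE_t\cW_t\leq VR .
$$
We have $p_t=P(t,z)+\fy(t,z)$ and $2\eta\nu_t=-\fn(t,z)$. Lemma \ref{le:test}, first with $x=0$ and then with $q=0$, yields
$$
-q\cdot\fy(t,z)-\bar cL^2|q|^2\leq VR,\qquad x\,\fn(t,z)-\frac{\bar c}2x^2\leq VR .
$$
We maximize over rational $q$ and $x$, and use the regularity of $U$ in $(t,z)$, to obtain
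$$
\|\fy\|_\infty\leq2L\sqrt{\bar cVR},\qquad\|\fn\|_\infty\leq\sqrt{2\bar cVR}.
$$
Thus, $\sqrt R\leq(2+2\sqrt2)L\sqrt{\bar cV}$. Substituting this back gives \eqref{eq:apriori}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:H} and \ref{ass:Q} hold, and let $T,\sigma,\gamma,\eta>0$, $l\geq0$ and $S_0,\pi_0\in\RR$ be arbitrary. Then there exists a unique equilibrium in the sense of Definition \ref{def:eq}. It has the feedback form \eqref{eq:feedback}, where $(\fy,\fn)\in\cU$ is a fixed point of $\cT_1$ that does not depend on $(S_0,\pi_0)$ and satisfies \eqref{eq:apriori}. Moreover,
\begin{equation}\label{eq:linear}
|p_t-P(t,S_t)|\leq cL|\pi_0|+24\,\bar c\,L^2V,\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Let $R_0:=\bar cLV(10L+7)$ and $R:=R_0+1$. Let $\Pi$ be the projection of $\RR^{d+1}$ onto the closed ball of radius $R$ around the origin. Take $\lambda:=4C_R^2$, and define
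$$
\|U\|_w:=\Big\|\sup_{t,z}\frac{|U(t,z)|}{w_t}\Big\|_\infty,\qquad\tau_hU(t,z):=U(t,z+h).
$$
The norm $\|\cdot\|_w$ is equivalent to $\|\cdot\|_\infty$. Lemma \ref{le:stab} shows that, for $U,U'\in\cU$,
\begin{equation}\label{eq:contr}
\|\cT_\theta\Pi U-\tau_h\cT_{\theta'}\Pi U'\|_w\leq C_R(|h|+|\theta-\theta'|)+\frac12\|U-\tau_hU'\|_w .
\end{equation}
Hence, $\cT_\theta\Pi$ maps the complete metric space
$$
\{U\in\cU:\ \|U-\tau_hU\|_w\leq2C_R|h|\text{ for all }h\in\RR\}
$$
into itself and is a contraction on it. Denote its fixed point by $U^\theta$. By \eqref{eq:contr}, $\|U^\theta-U^{\theta'}\|_w\leq2C_R|\theta-\theta'|$. In addition, $U^0=0$, because $\xi_t$ has zero conditional mean.

If $\|U^\theta\|_\infty\leq R$, then $\Pi U^\theta=U^\theta$, and Proposition \ref{prop:apriori} gives $\|U^\theta\|_\infty\leq R_0$. The continuous function $\theta\mapsto\|U^\theta\|_\infty$ therefore starts at zero and takes no value in $(R_0,R]$. It follows that $\|U^1\|_\infty\leq R_0$ and $\cT_1U^1=U^1$. Proposition \ref{prop:ver} now gives existence, uniqueness and \eqref{eq:feedback}. Finally, \eqref{eq:linear} follows from \eqref{eq:pibound} and \eqref{eq:apriori}.
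\end{proof}

The proof is constructive: the iterates of $\cT_1\Pi$, started from zero, converge to $(\fy,\fn)$ at a geometric rate.

\subsection{Constant inventory and the utility indifference price}

If $Q$ is a constant vector, the field can be found from the scalar equation
\begin{equation}\label{eq:parisi}
\pa_tv+\frac{\sigma^2}2\pa_{zz}v-\frac{\mu(t)}2(\pa_zv)^2=0,\qquad v(T,z)=Q\cdot H(z).
\end{equation}
It has a unique classical solution $v=v(t,z;Q)$ with bounded $\pa_zv$, and $|\pa_{zz}v|\leq C(T-t)^{-1/2}$ (see Appendix B).

\begin{theorem}\label{thm:static}
Let Assumption \ref{ass:H} hold, and let $Q\in\RR^d$ be constant. For any initial condition $(t,s,\pi)$,
\begin{equation}\label{eq:value}
\sup_\nu\EE\Big[-e^{-\gamma\left(Q\cdot H(S_T)+\int_t^T\pi_rdS_r-\eta\int_t^T\nu_r^2dr-\frac l2\pi_T^2\right)}\Big]=-e^{-\gamma\left(v(t,s-b(t)\pi;Q)-\frac12a(t)\pi^2\right)} .
\end{equation}
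The equilibrium hedge attains this supremum and is given by $2\eta\nu=-a\pi-b\,\pa_zv(\cdot,Z)$. The equilibrium price is the marginal utility indifference price, $p_t=\pa_Qv(t,s-b(t)\pi;Q)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:ito} with $f=v$. For a bounded $\nu$, the expectation in \eqref{eq:value} is at most the right hand side, with equality if and only if $n=b\,\pa_zv(\cdot,Z)$ a.e. This relation is a Lipschitz equation for $\pi$, and it defines a bounded rate. The equilibrium hedge of Theorem \ref{thm:main} is bounded, and it is optimal among all square integrable rates. Hence, it coincides with this rate, and \eqref{eq:value} follows.

Next, consider $q\mapsto v(t,s-b(t)\pi;q)-\frac12a(t)\pi^2$. By \eqref{eq:dev}, this function lies below an affine function with slope $p_t$. It lies above the smooth function obtained by keeping the hedge fixed at the equilibrium one. All three functions agree at $q=Q$, which proves the last claim.
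\end{proof}

For $l=0$, we have $a=b=c\tanh(\kappa(T-t))$ and $\mu=\gamma\sigma^2/\cosh^2(\kappa(T-t))$. Hedging thus shifts the spot price and replaces $\gamma$ by an effective risk aversion that is concentrated near maturity. Up to a sign, \eqref{eq:parisi} is then the Parisi equation of spin glass theory (see, e.g., \cite{JT}), with a different terminal condition.

\section{Expansion of the equilibrium price for small impact}\label{se:exp}

We now let $\eta\to0$, with $H$, $Q$, $T$, $\sigma$, $\gamma$, $S_0$ and $\pi_0$ fixed. The penalty $l$ may depend on $\eta$, and we assume that $l=o(\sqrt\eta)$. This includes the scaling $l=\bar l\eta$ of \cite{EN}. We write
$$
P_t:=P(t,S_t),\qquad\Delta_t:=\pa_sP(t,S_t),\qquad\Gamma_t:=\pa_{ss}P(t,S_t).
$$
The process $\Delta$ is a bounded martingale with $d\Delta=\Gamma\,dS$. It extends continuously to $[0,T]$.

\begin{theorem}\label{thm:exp}
Let Assumptions \ref{ass:H} and \ref{ass:Q} hold, and let $l=o(\sqrt\eta)$. Then, for every $t\in[0,T)$, the equilibrium price satisfies
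\begin{equation}\label{eq:exp}
p_t=P_t-\sqrt{2\eta\gamma\sigma^2}\,\Big((\pi_t+Q_t\cdot\Delta_t)\,\Delta_t+\EE_t\int_t^T\sigma^2(Q_r\cdot\Gamma_r)\,\Gamma_r\,dr\Big)+o(\sqrt\eta)
\end{equation}
in $L^1(\PP)$, as $\eta\to0$.
\end{theorem}

\begin{proof}
We may assume that $l\leq c\leq1$. We write $\|X\|_k:=(\EE_t|X|^k)^{1/k}$. All integrals are over $(t,T]$, and all constants are deterministic and independent of $\eta$.

\smallskip\noindent
\emph{Step 1: the density.} Theorem \ref{thm:main} and \eqref{eq:pibound} give $|p-P|+|n|\leq Cc$ and $|\pi|+\eta\nu^2\leq C$. Put $\varphi:=\pi+Q\cdot\Delta$. By \eqref{eq:ibp}, $\cW_t=X-J+G$, where
$$
X:=\int\varphi\,dS,\qquad J:=\eta\int\nu^2dr\leq C,\qquad|G|\leq Cc\,(1+A_T-A_t).
$$
Lemma \ref{le:test}, with $q=0$ and $x=0$, and Jensen's inequality yield $-Cc\leq\cC_t(\cW_t)\leq-\EE_tJ+Cc$. Hence, both $\cC_t(\cW_t)$ and $\EE_tJ$ are $O(c)$.

Let $Y:=\gamma(\cW_t-\cC_t(\cW_t))$. Then $\EE^\QQ_t[\,\cdot\,]=\EE_t[e^{-Y}\,\cdot\,]$, and $\|e^{|Y|}\|_k=O(1)$ for every $k$. The nonnegative variable $e^{-Y}-1+Y$ has conditional mean $\EE_tY=O(c)$. Therefore,
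$$
\cR:=e^{-Y}-1+\gamma X=(e^{-Y}-1+Y)+\gamma\big(J-G+\cC_t(\cW_t)\big)
$$
satisfies $\|\cR\|_1=O(c)$ and $\|\cR\|_2=O(1)$. By Pinsker's inequality, $\|e^{-Y}-1\|_1\leq\sqrt{2\EE_tY}=O(\sqrt c)$. Interpolating, we obtain
\begin{equation}\label{eq:interp}
\|\cR\|_{5/4}=O(c^{3/5}),\qquad\|e^{-Y}-1\|_4=O(c^{1/14}).
\end{equation}

\smallskip\noindent
\emph{Step 2: a test strategy.} Fix $i\leq d$, and define $\tilde\pi$ and $\tilde\varphi$ by
$$
\tilde\pi_t=0,\qquad d\tilde\pi=-\kappa\tilde\varphi\,dr,\qquad\tilde\varphi:=\tilde\pi+\Delta^i .
$$
Then $-\tilde\pi$ is an exponential moving average of $\Delta^i$. Hence, $|\tilde\varphi|\leq2L$ and, almost surely, $\tilde\varphi_r\to0$ for all $r\in(t,T]$. By It\^o's formula,
$$
2\kappa\int\tilde\varphi^2dr=\tilde\varphi_t^2-\tilde\varphi_T^2+2\int\tilde\varphi\,d\Delta^i+\int d\langle\Delta^i\rangle .
$$
Since $\Delta^i$ is a bounded martingale, the Burkholder-Davis-Gundy inequalities give, for each $k$,
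\begin{equation}\label{eq:track}
\Big\|\Big(\int\tilde\varphi^2dr\Big)^{1/2}\Big\|_k+\Big\|\int\tilde\varphi\,dS\Big\|_k=O(\sqrt c).
\end{equation}

\smallskip\noindent
\emph{Step 3: the price.} Condition (i) of Lemma \ref{le:foc} gives $p^i_t-P^i_t=\EE_t^\QQ\int\Delta^idS$. Condition (ii), integrated against $d\tilde\pi$, gives $\EE^\QQ_t[\int\tilde\pi\,dS+c\int\nu\tilde\varphi\,dr-l\pi_T\tilde\pi_T]=0$. Adding the two, we get
$$
p^i_t-P^i_t=\EE_t\Big[(1-\gamma X+\cR)\int\tilde\varphi\,dS\Big]+\EE_t\Big[e^{-Y}c\int\nu\tilde\varphi\,dr\Big]+O(l).
$$
By \eqref{eq:interp} and \eqref{eq:track}, the first expectation equals $-g\,\EE_t\int\varphi\tilde\varphi\,dr+O(c^{11/10})$. In the second one, $|c\int\nu\tilde\varphi\,dr|\leq\sqrt{2gJ}\,(\int\tilde\varphi^2dr)^{1/2}$. By H\"older's inequality with the exponents $4,2,4$, replacing $e^{-Y}$ by $1$ causes an error $O(c^{15/14})$. Since $g=c\kappa$,
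$$
p_t^i-P^i_t=c\,\EE_t\int(\nu-\kappa\varphi)\tilde\varphi\,dr+o(c).
$$
The last integral can be evaluated without knowing $\nu$. Indeed, $d\varphi=\nu\,dr+\Delta\cdot dQ+Q\cdot d\Delta$ and $d\tilde\varphi=-\kappa\tilde\varphi\,dr+d\Delta^i$. The product rule yields
$$
\EE_t\int(\nu-\kappa\varphi)\tilde\varphi\,dr=-\varphi_t\Delta^i_t-\EE_t\int\sigma^2(Q\cdot\Gamma)\Gamma^i\,dr+\EE_t\Big[\varphi_T\tilde\varphi_T-\int\tilde\varphi\,\Delta\cdot dQ\Big].
$$
The last term tends to zero in $L^1$, by dominated convergence.
\end{proof}

The correction in \eqref{eq:exp} has two parts. The first is proportional to the unhedged Delta $\varphi_t$, and it is transient: Step 1, with $t=0$, shows that $X\to0$ in $L^2$, i.e., $\EE\int_0^T\varphi_r^2dr\to0$. The second is the lasting impact. By independence, $Q_r$ can be replaced in it by the forecast $\EE[Q_r|\cG_t]$. For $d=1$, three cases are worth noting.
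\begin{enumerate}
\item[i)] If $Q$ is a martingale, the second part is $-Q_t\,c\,\EE_t\int_t^T\sigma^2\Gamma_r^2dr$. This is the linear permanent impact of \cite[Theorem 3]{EN}, now for every Lipschitz payoff. For a call, its coefficient is $c\,\Delta_t(1-\Delta_t)$.
\item[ii)] If $\EE[Q_r|\cG_t]=e^{-\alpha(r-t)}Q_t$, the coefficient drops to $c\,\EE_t\int_t^Te^{-\alpha(r-t)}\sigma^2\Gamma_r^2dr$. The market maker charges only for the Gamma that she expects to carry.
\item[iii)] Let $\pi_0=0$ and $Q=q\bone_{[\tau,T]}$, with deterministic $q$ and $\tau\in(0,T)$. Then $p_0=P_0-cq\,\EE\int_\tau^T\sigma^2\Gamma_r^2dr+o(\sqrt\eta)$, whereas the marginal indifference price at the current inventory is $P_0$. The lasting impact of an announced trade is in the price before the trade occurs.
\end{enumerate}

\section{Order flow that reacts to the underlying}\label{se:two}

Definition \ref{def:eq}, Lemma \ref{le:foc} and the identities \eqref{eq:dZ}--\eqref{eq:ito} do not use independence. They apply to every bounded $\FF$-adapted flow with a bounded total variation. In the following example, the clients sell forwards to the market maker after a rise of the underlying, and buy them after a fall.

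\begin{theorem}\label{thm:two}
Let $d=1$, $H(s)=s$ and $l=\pi_0=0$, and let $\GG$ be trivial. For any $\sigma,\gamma,\eta>0$, there exist $0<t_0<t_1<T$ and $k>0$ such that the flow
$$
Q_t=k\chi\bone_{\{t\geq t_1\}},\qquad\chi:=\operatorname{sign}(S_{t_1}-S_{t_0}),
$$
admits two equilibria with different initial prices.
\end{theorem}

\begin{proof}
Here $a=b=c\tanh(\kappa(T-t))$ and $\mu=-a'$. We look for a candidate with $p=S+2\eta\nu=Z-n$ and $n_T=0$. Both conditions of Lemma \ref{le:foc} then state that $Z-n$ is a $\QQ$-martingale. We work backwards in time. The length $T-t_1$ is chosen first, then $\e:=t_1-t_0$, and $t_0$ last.

\smallskip\noindent
\emph{Step 1: the interval $[t_1,T]$.} Fix $T-t_1$ so that $a(t_1)=c/20$, and put $n_t:=a(t)k\chi$ on $[t_1,T]$. We apply \eqref{eq:cost} on $[0,t_1]$, and \eqref{eq:ito} on $[t_1,T]$ with $f(t,z)=k\chi z-a(t)k^2/2$. Since $f(t_1,Z_{t_1})-k\chi p_{t_1}=a(t_1)k^2/2$ is deterministic, we obtain
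\begin{equation}\label{eq:dens}
\frac{d\QQ}{d\PP}=\text{const}\cdot\cE\Big(-\gamma\sigma\int(\pi+Q)\,dW\Big)_T\exp\Big(\frac\gamma{4\eta}\int_0^{t_1}n_t^2dt\Big).
\end{equation}
By \eqref{eq:dZ}, the $\QQ$-drift of $Z$ on $[t_1,T]$ is $-\mu k\chi=dn/dt$. Hence, $Z-n$ is a $\QQ$-martingale there.

\smallskip\noindent
\emph{Step 2: the interval $[t_0,t_1]$.} Given $K>0$, we choose $k$ and prescribe $\pi_{t_0}$ by
$$
\bar n:=a(t_1)k=\frac{cK}{\gamma\sigma\sqrt\e},\qquad\pi_{t_0}=x:=\frac{4\bar n}{5c}.
$$
For $r\in[0,1]$ and $t=t_0+\e r$, set
$$
B_r:=\frac{W_t-W_{t_0}}{\sqrt\e},\qquad m_r:=\frac{n_t}{\bar n},\qquad\varpi_r:=\gamma\sigma\sqrt\e\,\pi_t,\qquad\alpha_r:=\frac{a(t)}{2\eta}\in[0,\kappa].
$$
Then $\varpi_0=4K/5$ and $d\varpi=-\e(\alpha\varpi+\kappa Km)\,dr$. By \eqref{eq:dZ} and \eqref{eq:dens}, the martingale condition $n_t=\EE^\QQ_t[\bar n\chi-(Z_{t_1}-Z_t)]$ becomes
\begin{equation}\label{eq:m}
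m_r=(\Xi_\e m)_r:=\frac{\EE[(\chi-\e\zeta_r)e^{\Theta_r}|\cF^B_r]}{\EE[e^{\Theta_r}|\cF^B_r]},
\end{equation}
where $\chi=\operatorname{sign}B_1$ and
$$
\Theta_r:=-\int_r^1\varpi\,dB+\frac12\int_r^1(K^2m^2-\varpi^2)\,du,\qquad\zeta_r:=\frac\kappa K\Big(B_1-B_r+\int_r^1\varpi\,du\Big)+\int_r^1\alpha m\,du .
$$
These formulas also make sense for $\e=0$. Consider continuous $\FF^B$-adapted processes $m,m'$ bounded by $2$, and $\e\in[0,1]$. We have $|\varpi-4K/5|\leq C\e$ and $|\varpi-\varpi'|\leq C\e\|m-m'\|_\infty$, where $C$ depends on $K$ but not on $\e$. The moment estimates used for Lemma \ref{le:stab} then give
\begin{gather*}
|\Xi_0m|\leq1,\qquad|\Xi_\e m-\Xi_0m|\leq C\e,\\
|(\Xi_\e m)_r-(\Xi_\e m')_r|\leq C\int_r^1\|m_u-m'_u\|_\infty\,du+C\e\|m-m'\|_\infty .
\end{gather*}
For small $\e$, the map $\Xi_\e$ therefore preserves this set of processes and is a $\frac12$-contraction in the norm $\sup_re^{4Cr}\|m_r\|_\infty$. Its fixed point $m^\e$ converges uniformly to $m^0$ as $\e\to0$.

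\smallskip\noindent
\emph{Step 3: $m^0_0\to-1$ as $K\to\infty$.} Let $d\PP'/d\PP:=\cE(-\frac45KB)_1$. Under $\PP'$, the process $X_r:=B_r-\frac45K(1-r)$ is a Brownian motion started at $-\frac45K$, and $\chi=\operatorname{sign}X_1$. Equation \eqref{eq:m}, with $\e=0$, reads
$$
\frac{1+m^0_r}2=\frac{\EE'[\bone_{\{X_1>0\}}e^{-I_r}|\cF^B_r]}{\EE'[e^{-I_r}|\cF_r^B]},\qquad I_r:=\frac{K^2}2\int_r^1\big(1-(m^0_u)^2\big)du\in\Big[0,\frac{K^2(1-r)}2\Big].
$$
The $\PP'$-probability of the event $E:=\{\max_rX_r\leq-3K/4\}$ tends to one. On $E$, for $r\in[1/2,1)$, the Gaussian tail bound gives
$$
\frac{1+m^0_r}2\leq e^{K^2/4}\exp\Big(-\frac{X_r^2}{2(1-r)}\Big)\leq e^{-5K^2/16}.
$$
Hence, $I_0\leq K^2/4+K^2e^{-5K^2/16}$ on $E$, and $\EE'e^{-I_0}\geq\frac12e^{-K^2/4}$ for large $K$. Consequently,
$$
\frac{1+m^0_0}2\leq2e^{K^2/4}\,\PP'(X_1>0)\leq2e^{K^2/4-8K^2/25}\longrightarrow0 .
$$

\smallskip\noindent
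\emph{Step 4: the interval $[0,t_0]$.} Choose $K$, and then $\e$, so that $m^\e_0<-9/10$ and $a(t_0)\leq c/10$. The rate $\nu_{t_0}$ is deterministic, and
$$
2\eta\nu_{t_0}=-a(t_0)x-\bar n\,m^\e_0>\Big(-\frac1{10}+\frac98\Big)cx>2\eta\kappa x .
$$
So far, only the lengths $T-t_1$ and $t_1-t_0$ have been used. We may thus define $t_0>0$ by $\kappa x\coth(\kappa t_0)=\nu_{t_0}$. On $[0,t_0]$, we put $\pi_t:=x\sinh(\kappa t)/\sinh(\kappa t_0)$. Then $\pi_0=0$, and both $\pi$ and $\nu$ are continuous at $t_0$.

The density \eqref{eq:dens} is the product of $\cE(-\gamma\sigma\int\pi\,dW)_{t_0}$ and a functional of the increments of $W$ after $t_0$. Hence, the $\QQ$-drift of $S$ on $[0,t_0]$ is $-g\pi=-2\eta\,d\nu/dt$, and $p=S+2\eta\nu$ is a $\QQ$-martingale on this interval as well. We have constructed an equilibrium with $p_0=S_0+cx/\sinh(\kappa t_0)>S_0$.

Finally, the reflection $W\mapsto-W$ preserves $\PP$ and changes the sign of $Q$. Therefore, $(2S_0-p(-W),-\nu(-W))$ is another equilibrium, and its initial price is below $S_0$.
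\end{proof}

The two equilibria are self-fulfilling. If the market maker is long the underlying, her pricing measure puts more weight on a fall. After a fall, she has to sell forwards and needs the underlying to hedge them. This makes it optimal to be long in the first place. We do not know whether an equilibrium exists for every flow that depends on the underlying.

\section*{Appendix A}

\noindent{\bf Proof of Lemma \ref{le:field}.}
Evaluate $\xi_t$ and $\Psi_t$ along $Z^{t,z}$, with $u=U(\cdot,Z^{t,z})$ and the flow $\theta Q$. Let $M(t,z)$ be the expectation of the vector $(\xi_te^{\Psi_t},e^{\Psi_t})$ over $W$, with the paths of $Q$ and $U$ frozen. It is $\cG_T$-measurable. The estimates in the proof of Lemma \ref{le:stab}, applied with frozen paths, show that $|M|$ and its Lipschitz constant in $z$ are bounded by the integrable variable $Ce^{CA_T}$.

With frozen paths, $\xi_t$ and the first two integrals in $\Psi_t$ are $L^2$-continuous in $t$, by It\^o's isometry and dominated convergence. The $dQ$-integral is c\`adl\`ag in $t$. By uniform integrability, $M(\cdot,z)$ is c\`adl\`ag. Hence, so is its $\GG$-optional projection $\bar M(\cdot,z)$ (see \cite[Chapter VI, Theorem 47]{DMey}, which extends to dominated processes by truncation and Doob's inequality).

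By independence, $\bar M(t,z)$ consists of the numerator and the denominator of $\cT_\theta U(t,z)$. We apply Lemma \ref{le:stab}, with $\lambda=1$ and with $\delta$ equal to $|h|$ times the Lipschitz constant of $U$. It shows that $\bar M$ is bounded and Lipschitz over rational $z$, with deterministic constants, and that its last component is bounded away from zero. By right-continuity, this holds for all $t$ outside of a single null set. We extend $\bar M$ to all $z$ by continuity and take the ratio. This is the desired version.

Now let $(Z,\hat\PP)$ be associated with a bounded rate, and let $u=U(\cdot,Z)$. By (I1), the conditional $\hat\PP$-expectation of $(\xi_te^{\Psi_t},e^{\Psi_t})$ given $\cF_t^*$ is $M(t,Z_t)$. By (I2), $\hat\EE_tM(t,Z_t)=\EE_tM(t,Z_t)$. The latter equals $\bar M(t,Z_t)$. Indeed, this is clear if $Z_t$ is replaced by an $\cF_t$-measurable variable with rational values, and the general case follows by continuity in $z$. \qed

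\section*{Appendix B}

\noindent{\bf Solvability of \eqref{eq:parisi}.}
Let $\psi$ be a smooth function with compact support, equal to $x^2/2$ for $|x|\leq L|Q|$. Let $(\mathsf G_t)$ be the semigroup of $\sigma W$, and consider the equation
$$
v(t,\cdot)=\mathsf G_{T-t}(Q\cdot H)-\int_t^T\mu(r)\,\mathsf G_{r-t}\,\psi(\pa_zv(r,\cdot))\,dr .
$$
Since $\|\pa_z\mathsf G_tf\|_\infty\leq Ct^{-1/2}\|f\|_\infty$, Picard iteration for $\pa_zv$ gives a solution with bounded $\pa_zv$. The same bound, applied to the difference quotients of $\pa_zv$, and the singular Gronwall inequality show that $\pa_zv(t,\cdot)$ is Lipschitz with the constant $C(T-t)^{-1/2}$. The source term is thus bounded, continuous and locally Lipschitz in $z$ on $[0,T)\times\RR$, so $v$ is a classical solution of the truncated equation.

The difference $v(t,z+h)-v(t,z)$ solves a linear parabolic equation with a bounded drift. By the maximum principle, it is bounded by $L|Q||h|$. Hence, the truncation is inactive. The same principle, applied to the difference of two solutions, gives uniqueness. \qed

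\end{document}
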